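# The Exact Worst-Case Weight-Rounding Error of Wide ReLU Networks near Gaussian Initialization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The largest output error caused by rounding the weights of a ReLU network is NP-hard to compute, already for two layers. Interval bounds overestimate it and tests underestimate it. We determine it asymptotically, including the constant, for bias-free networks with $n\to\infty$ inputs, fixed depth $L$, a fixed number $r$ of outputs, and polynomial width at least $n^{1+\alpha}$. The weights may come from any training that stays within polynomially small relative spectral distance of a Gaussian initialization and ends with a small Gaussian perturbation. For rounding to nearest with a sufficiently fine step $\Delta$ (logarithmic bitwidth), the maximum $L_1$ error on the unit ball is $(\mathrm{OPT}_L+o(1))\Delta\sqrt{rn/12}$ with high probability. Here $\mathrm{OPT}_L$ is the ground-state energy of the spherical spin glass whose covariance is the neural tangent kernel. We also give a linear-time algorithm that finds an input attaining, up to any fixed accuracy, an explicit constant $\mathrm{ALG}_L$. For two layers $\mathrm{ALG}_2=\mathrm{OPT}_2$, whereas $\mathrm{ALG}_L=\Theta(\sqrt L)$ and $\mathrm{OPT}_L\sim\sqrt{1.5\,L\ln L}$. For sufficiently large polynomial widths, no polynomial-time algorithm beats $\mathrm{ALG}_L$ unless a standard conjecture on spin-glass optimization fails.

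**Keywords:** Deep neural networks · Weight rounding · Maximum error · Spin glasses · Average-case complexity.

## 1 Introduction

Storing the weights of a neural network (NN) with fewer bits saves energy in both arithmetic and memory traffic. It also changes the function that the network computes, and a user of the rounded network needs to know how large this change can be over all inputs.

Šíma and Vidnerová [18] approached this maximum error from both sides. They derived an interval upper bound, which in their experiments exceeded the observed errors by orders of magnitude. They proved that the maximum is NP-hard to compute for two layers. They also proposed the AppMax method, which gives a lower bound by maximizing the error over the linear regions that contain data points. Their work leaves open where the true maximum lies between these bounds, and whether an input attaining it can be found when the network is not built to be hard.

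We answer both questions for wide networks in the lazy training regime [1, 6, 11], under the assumptions of Section 2. The main step is to show that the error, as a function of the input, has the same extremal behavior as a spherical spin glass (Section 3). This holds as soon as the width is polynomially larger than the input dimension, and it has four consequences.

- The maximum error is given by an explicit variational formula that depends neither on the width nor on the training data. AppMax with subexponentially many data points reports a vanishing fraction of it (Section 4).
- A constant number of passes through a smoothed network finds an input whose error attains the constant $\mathrm{ALG}_L$, up to any fixed accuracy (Section 5).
- At large polynomial widths, a polynomial-time algorithm that does better, even with full access to the weights, would break the conjectured algorithmic threshold of spin glasses (Section 6).
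- The algorithm is asymptotically exact for two layers, where the worst case is NP-hard. For large depth it attains a fraction $\Theta(1/\sqrt{\ln L})$ of the maximum (Section 7).

Related studies bound the quantization error by abstract interpretation [8], or analyze it for random networks on given or typical inputs [13, 21]. Adding noise to adversarial weights does not by itself make exact verification easy [16]. Closest in spirit is the work of Winer and Hanin [20], who treat the output of an infinitely wide random network as a Hamiltonian using the replica method.

We take the ground-state formula from Chen and Sen [4]. The threshold ALG and the idea of reaching it by orthogonal increments come from Subag [17], El Alaoui, Montanari and Sellke [9], and Sellke [15]. Huang and Sellke [10] proved this threshold optimal for Lipschitz algorithms. Our contributions are the rigorous passage from rounded networks of finite width to these models, an algorithm that runs on the network itself, the reduction in the opposite direction, and the dependence on depth.

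## 2 A Formal Model of Wide NNs and Their Rounding

Fix the depth $L\ge2$ and the number of outputs $r\ge1$. A NN with $n$ inputs and width $m$ has weights $V=(V^1,\dots,V^L)$, where $V^1$ is $m\times n$, $V^L$ is $r\times m$, and the other matrices are $m\times m$. With $R(u)=\max(0,u)$, it computes
$$h^0=x,\qquad h^l=\sqrt{2/m}\,R(V^lh^{l-1})\quad(1\le l<L),\qquad \mathcal N_V(x)=V^Lh^{L-1}.$$

Let $\widetilde V$ be obtained by rounding each weight to the nearest multiple of $\Delta$. Put $\sigma=\Delta/\sqrt{12}$ and write $V=\widetilde V+\sigma U$. As in [18], the error is
$$E(x)=\|\mathcal N_V(x)-\mathcal N_{\widetilde V}(x)\|_1 .$$
We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the spectral norm. The unit sphere of $\mathbb R^n$ is $S$, and the closed ball of radius $\rho$ is $B_\rho$. Limits are taken as $n\to\infty$, and *w.h.p.* means with probability tending to one.

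**Assumption (A).** The weights are $V=W+P+\tau Z$. The entries of $W$ and $Z$ are independent standard Gaussians, and $Z$ is independent of $(W,P)$. For some constants $\alpha,A>0$,
$$n^{1+\alpha}\le m\le n^A,\qquad \max_l\|P^l\|\le n^{-\alpha}\sqrt m,\qquad \tau\le n^{-\alpha},\qquad n^{-A}\le\Delta=o(\tau/m).$$

Here $W$ is the initialization, whose layers have norm $\Theta(\sqrt m)$. The training update $P$ may depend on $W$ and on the data in any way, and its norm can be checked after training. The noise $\tau Z$ randomizes the low-order digits. Some condition of this kind is needed, since training could otherwise put all weights on the grid. The condition on $\Delta$ corresponds to $\Theta(\log n)$ bits per weight.

Our results are expressed through the arc-cosine kernel [7],
$$\kappa(t)=\frac{\sqrt{1-t^2}+t(\pi-\arccos t)}{\pi},\qquad \kappa'(t)=1-\frac{\arccos t}{\pi}.$$
Let $t_0(q)=q$ and $t_l(q)=\kappa(t_{l-1}(q))$. The neural tangent kernel [11] is
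$$\xi(q)=\sum_{l=1}^{L}t_{l-1}(q)\prod_{i=l}^{L-1}\kappa'(t_{i-1}(q))=\sum_{p\ge0}a_pq^p. \tag{1}$$
The Taylor coefficients of $\kappa$ are nonnegative, so $a_p\ge0$. Moreover $a_1>0$, $\xi(1)=L$ and $\xi'(1)=\infty$. Hence
$$q\xi''(q)-\xi'(q)=-a_1+\sum_{p\ge3}p(p-2)a_pq^{p-1} \tag{2}$$
has exactly one zero $q_*\in(0,1)$. Define
$$\mathrm{OPT}_L=\inf_\varphi\frac12\left(a_1\varphi(0)+\int_0^1\Big(\xi''(q)\varphi(q)+\frac1{\varphi(q)}\Big)dq\right), \tag{3}$$
$$\mathrm{ALG}_L=\sqrt{q_*\xi'(q_*)}+\int_{q_*}^1\sqrt{\xi''(q)}\,dq, \tag{4}$$
where $\varphi$ ranges over the positive, nonincreasing, concave functions on $[0,1)$.

A quantity is *negligible* if it is $O(n^{-c})$ for some constant $c>0$, and $\approx$ denotes a negligible difference. A vector in $\mathbb R^m$ is *flat* if it is within negligible Euclidean distance of a vector with entries $O(\ln n/\sqrt m)$. Outside Section 7, constants may depend on all fixed parameters. We use the inequalities of Hoeffding, Bernstein, Dudley and Sudakov–Fernique, Gaussian concentration, and norm bounds for random matrices in their standard forms [19].

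## 3 The Rounding Error Behaves as a Spin Glass

Let $\Gamma_p$ be independent tensors of order $p$ over $\mathbb R^n$ with independent standard Gaussian entries. The *spherical spin glass* with mixture $\xi$ is
$$H(x)=\sum_{p\ge0}\sqrt{a_p}\,\langle\Gamma_p,x^{\otimes p}\rangle\quad(x\in B_1),\qquad \mathbb E\,H(x)H(x')=\xi(x\cdot x').$$
Its parts of degree at most $k$ and above $k$ are $H_{\le k}$ and $H_{>k}$.

**Lemma 1.** *For $k\ge1$ and $0<\delta\le2$,*
$$\mathbb E\sup_{B_1}|H_{>k}|\le Ck^{-1/5}\sqrt n,\qquad \mathbb E\sup_{|x-x'|\le\delta}|H(x)-H(x')|\le C\delta^{1/5}\sqrt n .$$
*For fixed $\rho<1$, w.h.p. $|\nabla H|$ and $\|\nabla^2H\|$ are $O(\sqrt n)$ throughout $B_\rho$.*

*Proof.* Let $0<\theta\le\pi/2$. Since $\kappa(t)\ge t$, each term of (1) at $q=\cos\theta$ is a product of at most $L$ nonnegative factors from $[1-\theta,1]$. This gives the first of the bounds
$$L-\xi(\cos\theta)\le L^2\theta,\qquad \sum_{p\ge k}a_p\le CL^2/\sqrt k. \tag{5}$$
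The second follows by taking $\theta=k^{-1/2}$, and its constant is absolute. Therefore
$$\mathbb E(H(x)-H(x'))^2\le\sum_pa_p\min(4,p^2|x-x'|^2)\le C|x-x'|^{1/2}.$$
The same estimate holds for $H_{>k}$, whose variance is $O(k^{-1/2})$. Dudley's inequality gives the first two claims.

The multilinear norm of $\Gamma_p$ has expectation $O(p\sqrt n)$, and $\sum_p\sqrt{a_p}\,p^3\rho^{p}<\infty$. The last claim follows from these facts and Gaussian concentration. □

We now extend the rounded network into the ball in a way that matches $H$. For $q\in[0,1]$ let
$$\psi_q(u)=\mathbb E\,R(u+\sqrt{1-q}\,g),\qquad g\sim N(0,1),$$
so that $\psi_1=R$, and put $\psi_1'(u)=\mathbf 1[u>0]$. Suppose that $u,u'$ are centered jointly Gaussian variables with variances $q,q'$ and covariance $t$. The added noise brings both variances to one and leaves the covariance unchanged, so by [7],
$$2\,\mathbb E\,\psi_q(u)\psi_{q'}(u')=\kappa(t),\qquad 2\,\mathbb E\,\psi'_q(u)\psi'_{q'}(u')=\kappa'(t). \tag{6}$$

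Fix a unit vector $s\in\mathbb R^r$ and a radius $\rho<1$, and let $\Omega=S\cup B_\rho$. For $x\in\Omega$, layer $l$ uses the activation $\psi_{(l)}=\psi_q$ with $q=t_{l-1}(|x|^2)$. From now on $h^0=x$, $b^L=s$, and for $1\le l<L$,
$$\begin{aligned}u^l&=\widetilde V^lh^{l-1},& h^l&=\sqrt{2/m}\,\psi_{(l)}(u^l),\\ y^l&=(\widetilde V^{l+1})^{\top}b^{l+1},& b^l&=\sqrt{2/m}\,\psi_{(l)}'(u^l)\odot\chi(y^l).\end{aligned} \tag{7}$$
Here $\odot$ is the coordinatewise product. On $S$ the function $\chi$ is the identity. On $B_\rho$ it is a smooth clipping function: it equals the identity on $[-\ln n,\ln n]$, is bounded by $2\ln n$, and has bounded first and second derivatives.

Define
$$\Phi(x)=\big(b^l(h^{l-1})^\top\big)_{l=1}^L,\qquad G(x)=\langle U,\Phi(x)\rangle=\sum_{l=1}^Lb^l\cdot U^lh^{l-1}. \tag{8}$$
On $S$, (7) is ordinary backpropagation, and $G$ is the linearization of the normalized error
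$$F(x)=s\cdot\big(\mathcal N_V(x)-\mathcal N_{\widetilde V}(x)\big)/\sigma .$$

**Lemma 2.** *W.h.p. the following holds uniformly over $x,x'\in\Omega$, with $t_l=t_l(x\cdot x')$:*
$$h^l(x)\cdot h^l(x')\approx t_l,\qquad b^l(x)\cdot b^l(x')\approx\prod_{i=l}^{L-1}\kappa'(t_{i-1}),\qquad \langle\Phi(x),\Phi(x')\rangle\approx\xi(x\cdot x').$$
*Moreover, $u^l/\sqrt m$, $y^l/\sqrt m$, $h^l$ and $b^l$ are flat for $1\le l<L$.*

*Proof.* The third relation follows from the first two. We use the conditioning and perturbation arguments familiar from tangent-kernel theory [1, 2].

First fix $x,x'$ and run (7) with $W$ in place of $\widetilde V$. We apply Bernstein's inequality to averages of $m$ terms with deviation $n^{-\alpha/4}$. All events used for this pair then fail with probability $\exp(-\Omega(n^{1+\alpha/2}))$.

*Forward pass.* Given the previous layers, the pairs $(u^l_j(x),u^l_j(x'))$ are independent Gaussians. Their covariance is the Gram matrix of $h^{l-1}(x),h^{l-1}(x')$, which by induction is negligibly close to its limiting value. The matrix square root is $\frac12$-Hölder. Hence, after division by $\sqrt m$, the two vectors are negligibly close to vectors of independent Gaussian pairs with exactly the limiting covariance. Since $\psi_q$ is 1-Lipschitz, (6) and Bernstein's inequality give the claim on $h^l$. Applying the inequality to $(|u_j^l|-\ln n)_+^2$ gives flatness.

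For $x\in S$, only a negligible fraction of the $|u^l_j|$ lie below a prescribed negligible threshold. For $x\in B_\rho$, the function $\psi'_{(l)}$ is Lipschitz, also in its parameter $q$. In both cases:

$(*)$ A negligible change of $u^l/\sqrt m$ changes $\psi'_{(l)}(u^l)$ negligibly outside a negligible fraction of the coordinates.

By $(*)$ and (6), the average over $j$ of $2\psi'_{(l)}(u_j^l(x))\psi'_{(l)}(u_j^l(x'))$ is $\approx\kappa'(t_{l-1})$.

*Backward pass.* Let $\Pi_l$ project onto the span of $h^l(x),h^l(x')$, and condition on all the matrices $W^{l+1}\Pi_l$. These determine the forward pass. We may write $W^{l+1}=W^{l+1}\Pi_l+\hat W^{l+1}(I-\Pi_l)$ with fresh independent Gaussian matrices $\hat W^{l+1}$. Then
$$y^l=\hat y^l+\Pi_l(W^{l+1}-\hat W^{l+1})^\top b^{l+1},\qquad \hat y^l=(\hat W^{l+1})^\top b^{l+1}.$$
Given also the higher layers, the pairs $(\hat y^l_j(x),\hat y^l_j(x'))$ are independent centered Gaussians. Their covariance is the Gram matrix of $b^{l+1}(x),b^{l+1}(x')$.

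We show by downward induction that $|y^l-\hat y^l|/\sqrt m$ is negligible. Let $e$ be one of the at most two vectors in an orthonormal basis of the range of $\Pi_l$. The variable $(\hat W^{l+1}e)\cdot b^{l+1}$ is Gaussian with bounded variance. So is $(W^Le)\cdot s$ before conditioning, which settles $l=L-1$. For $l<L-1$, induction gives
$$b^{l+1}\approx\sqrt{2/m}\,\psi'_{(l+1)}(u^{l+1})\odot\hat y^{l+1}.$$
The vector $W^{l+1}e$ is fixed by the conditioning and has norm $O(\sqrt m)$. Its inner product with the right-hand side is therefore Gaussian with bounded variance. Thus $(W^{l+1}e)\cdot b^{l+1}/\sqrt m$ is negligible, as required. Bernstein's inequality for $\hat y^l$ now gives flatness and the claim on $b^l$.

*Uniformity.* Take a union bound over all pairs from $n^{-\alpha}$-nets of $S$ and $B_\rho$. By (A), w.h.p. $\|W^l\|=O(\sqrt m)$ and $\|\widetilde V^l-W^l\|=O(n^{-\alpha}\sqrt m)$. Passing from $W$ and a net point to $\widetilde V$ and a nearby point therefore changes each $u^l/\sqrt m$ and $h^l$ negligibly.

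A flat vector has negligible norm on any negligible fraction of its coordinates. Together with $(*)$ and $0\le\psi_q'\le1$, downward induction shows that $y^l/\sqrt m$ and $b^l$ also change negligibly. □

The first part of the next lemma is a form of the classical uniform-noise model of quantization [3].

**Lemma 3.** *(a) At a cost of $o(1)$ in total variation, we may assume that the entries of $U$ are independent, uniform on $[-\sqrt3,\sqrt3]$, and independent of $(W,P,\widetilde V)$.*

*(b) For any fixed $X\subset S$ with $\ln|X|=O(n\ln n)$, w.h.p. $\max_X|F-G|/\sqrt n$ is negligible.*

*Proof.* (a) Given $W$ and $P$, each weight has a Gaussian density $f$ with variance $\tau^2$. Replace $f$ by its average $\bar f$ on each rounding cell. This preserves the law of $\widetilde V$ and gives $U$ the stated law. By Cauchy–Schwarz on each cell,
$$\int\big(\sqrt f-\sqrt{\bar f}\big)^2\le\Delta^2\int\big((\sqrt f)'\big)^2=\frac{\Delta^2}{4\tau^2}.$$
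Squared Hellinger distance is subadditive over the at most $Lm^2$ weights. The total variation distance is thus $O(m\Delta/\tau)=o(1)$.

(b) Put $M=\sqrt n\ln n$ and $I_l(x)=\{j:|u^l_j(x)|\le2\sigma M\}$. We first show that w.h.p. $|I_l(x)|\le M^2$ for all $x\in X$. This concerns $\widetilde V$ alone, so we may use the original law.

Condition on $W$, $P$ and the earlier layers, with $\frac12\le|h^{l-1}|\le2$. The variables $u_j^l=V^l_j\cdot h^{l-1}-\sigma U^l_j\cdot h^{l-1}$ are independent. The first term has density $O(1/\tau)$. The entries of $U_j^l$ are independent and bounded, and their means are $O(\Delta/\tau)$ by the estimate in (a). Hence
$$\Pr[j\in I_l]\le C\sigma M/\tau+2e^{-\Omega(M^2)}\le M/m .$$
It follows that $\Pr[|I_l|>M^2]\le e^{-M^2}$, which suffices for a union bound.

Now use the law from (a) and condition on $\widetilde V$. Let $\sigma w^l$ and $\sigma d^l$ be the changes in the excitations and states of layer $l$ when $\widetilde V$ is replaced by $V$. With $\Lambda^l=\operatorname{diag}\mathbf 1[u^l>0]$,
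$$d^l=\sqrt{2/m}\,(\Lambda^lw^l+e^l),\qquad w^{l+1}=\widetilde V^{l+1}d^l+U^{l+1}h^l+\sigma U^{l+1}d^l. \tag{9}$$
The remainder satisfies $|e^l_j|\le|w^l_j|$, and $e_j^l=0$ unless $|u^l_j|\le\sigma|w^l_j|$. W.h.p. all the matrices have norm $O(\sqrt m)$. Thus $|d^l|=O(1)$, and the last term in (9) is negligible.

Let $\lambda^l$ solve (9) in place of $w^l$, with $e^l$ and that last term omitted. It is linear in $U$, and its inner product with any unit vector is sub-Gaussian with bounded parameter. So w.h.p., for all $x\in X$, we have $\|\lambda^l\|_\infty\le M$, and the restriction of $\lambda^l$ to $I_l$ has norm $O(M)$.

We have $w^1=\lambda^1$. Suppose that $|w^l-\lambda^l|=O(M)$. If $e_j^l\ne0$ and $j\notin I_l$, then $|w_j^l-\lambda_j^l|\ge M$, which happens for only $O(1)$ indices. Hence $e^l$ has $O(M^2)$ nonzero entries and norm $O(M)$. By (9), $|w^{l+1}-\lambda^{l+1}|=O(M)$, which closes the induction.

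Unrolling (9) gives
$$F(x)-G(x)\approx\sum_{l<L}\sqrt{2/m}\;y^l\cdot e^l .$$
Since $y^l/\sqrt m$ is flat and $M^2/m$ is negligible, each term is a negligible multiple of $M$. □

We use the law from Lemma 3(a) from now on. For a $C^3$ function $\Psi$ on $\mathbb R^X$, let $K_j(\Psi)$ be the supremum of the sum of the absolute values of all its partial derivatives of order $j$.

**Lemma 4.** *There is $c>0$ such that the following holds for every fixed $X\subset\Omega$ with $\ln|X|=O(n\ln n)$.*

*(a) Conditionally on any $\widetilde V$ satisfying Lemma 2, there is a field $G^\circ$ such that $\max_X|G-G^\circ|\le n^{1/2-c}$ w.h.p., and for all bounded $C^3$ functions $\Psi$,*
$$|\mathbb E\Psi(G^\circ)-\mathbb E\Psi(H)|\le n^{-c}\big(K_2(\Psi)+K_3(\Psi)/\sqrt n\big).$$

*(b) Let $\Psi$ be built by a bounded number of nested maxima and minima, each over $e^{O(n\ln n)}$ terms, from affine functions whose linear parts have $\ell_1$ norm at most $n^{c/4}$. If $\Psi(H)\le\vartheta_n$ w.h.p. for some numbers $\vartheta_n$, then $\Psi(G)\le\vartheta_n+\varepsilon\sqrt n$ w.h.p. for every $\varepsilon>0$. The same holds for lower bounds, and $F$ may replace $G$ at points of $S$.*

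*Proof.* (a) Split (8) by the rows of $U^1,\dots,U^{L-1}$ and the columns of $U^L$. This writes $G$ as a sum of $Lm$ independent fields $\beta_j(x)\zeta_j(x)$. In each layer the coefficients $\beta_j(x)$ form a flat vector, and the $\zeta_j(x)$ are symmetric and sub-Gaussian with bounded parameter.

Clip $\beta_j$ at $C\ln n/\sqrt m$ and $\zeta_j$ at $\ln n$. Call the resulting centered fields $Q_j$, and let $G^\circ=\sum_jQ_j$. The first clipping changes $G(x)$ by a sub-Gaussian variable with negligible parameter. For the second, $\mathbb E\exp(|\zeta_j|-\ln n)_+\le1+1/m$, so
$$\sum_j(|\zeta_j(x)|-\ln n)_+\le n\ln^2n$$
except with probability $O(e^{-n\ln^2n})$. Thus the second clipping changes $G(x)$ by $O(n\ln^3n/\sqrt m)$. A union bound gives the first claim. Also $G^\circ(x)\approx G(x)$ in $L^2$, so Lemma 2 shows that the covariances of $G^\circ$ and $H$ differ negligibly.

We now use Slepian–Stein interpolation, as in [5]. Take $H$ independent of $G^\circ$ and put $Y=\sqrt t\,G^\circ+\sqrt{1-t}\,H$. Gaussian integration by parts gives
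$$\frac d{dt}\mathbb E\Psi(Y)=\frac1{2\sqrt t}\sum_j\mathbb E\,\nabla\Psi(Y)\cdot Q_j-\frac12\mathbb E\langle\nabla^2\Psi(Y),\operatorname{Cov}H\rangle .$$
Expand the $j$th term around $Y-\sqrt t\,Q_j$, which is independent of $Q_j$, and then move the Hessian back to $Y$. The term becomes
$$\tfrac12\mathbb E\langle\nabla^2\Psi(Y),\operatorname{Cov}Q_j\rangle+O\big(K_3(\ln^2n/\sqrt m)^3\big).$$
Summing over $j$ and using $m\ge n^{1+\alpha}$ proves (a).

(b) Replace each maximum by $\beta^{-1}\ln\sum\exp(\beta\,\cdot)$ with $\beta=\sqrt n\ln^2n$, and each minimum likewise. The resulting function $\Psi_\beta$ differs from $\Psi$ by $o(\sqrt n)$, and $K_j(\Psi_\beta)=O(n^{jc/4}\beta^{j-1})$ for $j\le3$.

Compose $(\Psi_\beta-\vartheta_n)/\sqrt n$ with a fixed smooth step function. The bound in (a) is then $O(n^{-c/4}\ln^4n)$. Passing from $G^\circ$ to $G$ changes $\Psi$ by $o(\sqrt n)$. By Lemma 3(b), the same is true of passing to $F$, once $c$ is decreased if necessary. □

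Two remarks will be used below.

First, w.h.p. $F$ on $S$, and $G$ and $\nabla G$ on $B_\rho$, have Lipschitz constants $n^{O(1)}$. Together with Lemma 1, this allows extrema over boundedly many points to be restricted to nets of size $e^{O(n\ln n)}$. We apply Lemma 4(b) to such extrema without further comment.

Second, every estimate in Lemmas 2–4 starts from errors $O(n^{-\alpha/4})$. It then loses only logarithmic factors and a number of square roots that is bounded in terms of $L$. We may therefore take
$$c\ge c_L\,\alpha, \tag{10}$$
where $c_L>0$ depends only on $L$.

## 4 The Exact Maximum Error

For a nonempty domain $\mathcal D\subseteq B_1$, let
$$\omega(\mathcal D)=\mathbb E\sup_{x\in\mathcal D}|x|\,H(x/|x|),$$
where the expression is read as zero at $x=0$. This number depends only on $\mathcal D$ and $L$.

**Theorem 1.** *Assume (A). For any deterministic sequence of nonempty domains $\mathcal D\subseteq B_1$, w.h.p.*
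$$\sup_{x\in\mathcal D}E(x)=\sigma\sqrt r\,\big(\omega(\mathcal D)+o(\sqrt n)\big).$$
*In particular, w.h.p.*
$$\max_{|x|\le1}E(x)=(\mathrm{OPT}_L+o(1))\,\Delta\sqrt{rn/12}.$$

*Proof.* Both networks are positively homogeneous. Hence $E(x)$ is the maximum of $\sigma\sqrt r\,|x|F(x/|x|)$ over the $2^r$ choices $s\in\{\pm r^{-1/2}\}^r$. By Gaussian concentration, the supremum defining $\omega(\mathcal D)$ is w.h.p. within $o(\sqrt n)$ of its mean. Lemma 4(b), applied to each $s$, gives the first claim.

It remains to show that $\mathbb E\max_SH/\sqrt n\to\mathrm{OPT}_L$. We use the theorem of Chen and Sen [4, Theorem 1] in the following form. Let a spherical model have a polynomial mixture $\xi_0$ with terms of degree at least two, and an external field of strength $h$. Then its normalized expected maximum converges to
$$\inf_\varphi\frac12\Big(h^2\varphi(0)+\int_0^1(\xi_0''\varphi+1/\varphi)\Big),$$
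with $\varphi$ as in (3). They write $\varphi$ as a constant minus the integral of a nonnegative nondecreasing function. They also require $\varphi(1^-)>0$, which does not affect the infimum.

The linear part of $H$ acts as an external field with $h^2=a_1$, by rotation invariance and because $|\Gamma_1|/\sqrt n\to1$. The constant part does not contribute. So $\mathbb E\max_SH_{\le k}/\sqrt n$ converges to the value $O_k$ of (3) for the truncation of $\xi$ to degree $k$. By Lemma 1, the $O_k$ are bounded, and it suffices to show that $O_k\to\mathrm{OPT}_L$.

Clearly $O_k\le\mathrm{OPT}_L$. Conversely, take functions $\varphi_k$ that attain $O_k$ within $1/k$. They are uniformly bounded because $a_1>0$. By Helly's theorem, a subsequence converges pointwise to a nonnegative, nonincreasing, concave function $\varphi$. Fatou's lemma bounds the functional (3) at $\varphi$ by $\lim_kO_k$. In particular, the functional is finite, so $\varphi$ is positive on $[0,1)$. Thus $\mathrm{OPT}_L\le\lim_kO_k$. □

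The theorem also covers the domain $[0,1]^n$ of [18] after scaling by $n^{-1/2}$. For this domain $\omega(\mathcal D)=\Theta(\sqrt n)$, since the linear part of $H$ alone gives $\omega(\mathcal D)\ge\sqrt{a_1n/(2\pi)}$ by Jensen's inequality.

**Corollary 1.** *Assume (A), and let $\mathcal D$ be the unit ball or the scaled cube. Let $T\subset\mathcal D\setminus\{0\}$ consist of $e^{o(n)}$ points, with $Z$ independent of $(W,P,T)$. Then w.h.p. the largest error on the AppMax polytopes around $T$ is $o(1)\cdot\max_{\mathcal D}E$.*

*Proof.* Condition on $T$ and normalize all points to lie on $S$. If $x'$ belongs to the polytope around $x$, then $u^1_j(x)u^1_j(x')\ge0$ for all $j$. By Lemma 2,
$$0=h^1(x)\cdot h^1(-x')\approx\kappa(-x\cdot x'),$$
which forces $|x-x'|=o(1)$ uniformly. We have $\mathbb E\max_TH\le\sqrt{2L\ln|T|}$. By Lemma 1, the maximum of $H$ over an $o(1)$-neighborhood of $T$ is therefore $o(\sqrt n)$ w.h.p. Now apply Lemma 4(b) and Theorem 1. □

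## 5 Finding Inputs with Large Error in Linear Time

The algorithm starts at the origin and moves outward in orthogonal steps, following the gradient of the smoothed field $G$ from (8). Its parameters are $0=q_0<q_1<\dots<q_K<\rho^2<1$, and it uses $s=r^{-1/2}(1,\dots,1)$.

1. Set $x_0=0$.
2. For $i=0,\dots,K-1$, project $\nabla G(x_i)$ onto the orthogonal complement of $v_1,\dots,v_i$, and normalize it to obtain $v_{i+1}$. If the projection is zero, take any unit vector in that complement. Set $x_{i+1}=x_i+\sqrt{q_{i+1}-q_i}\,v_{i+1}$.
3. Output $\hat x=x_K/|x_K|$.

Each gradient is obtained by backpropagation through (7) and (8). We count an evaluation of the scalar functions in (7), or of their derivatives, as one operation. For constant $K$, the running time is then linear in the number of weights.

**Theorem 2.** *Assume (A). For every $\varepsilon>0$ there are $K$ and $q_1,\dots,q_K$, depending only on $L$ and $\varepsilon$, such that w.h.p.*
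$$E(\hat x)\ge(\mathrm{ALG}_L-\varepsilon)\,\Delta\sqrt{rn/12}.$$

Lemma 4 concerns values of the field, so we first replace derivatives by the difference quotients
$$D_\delta f(x)=\frac{f(x+\delta v)-f(x)}{\delta}.$$

**Lemma 5.** *Let $\delta=n^{-a}$ for any fixed $a>0$. W.h.p. $|D_\delta G(x)-\partial_vG(x)|=o(\sqrt n)$, uniformly over $|x|^2\le q_K$ and $v\in S$.*

*Proof.* In this proof we measure vectors in $\mathbb R^m$ by the norm $|\cdot|/\sqrt m$. Call a map $x\mapsto z(x)\in\mathbb R^m$ *regular* if, for every fixed $a>0$, the difference $D_\delta z-\partial_vz$ is uniformly negligible.

The maps $u^1$, $y^{L-1}$ and $t_l(|x|^2)(1,\dots,1)$ are regular. Multiplication by a matrix of bounded norm preserves regularity. The only other operations in (7) apply coordinatewise a function $f$ whose first and second derivatives are $O(\ln n)$. Each argument $z$ of such a function has $z/\sqrt m$ flat, by Lemma 2.

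Suppose that these arguments are regular. Let $\delta'=n^{-a'}$, where $a'>0$ is smaller than $a/4$ and than half the exponent in the flatness bound. Then $D_\delta z\approx\partial_vz\approx D_{\delta'}z$. By flatness, $D_\delta z$ is therefore negligibly close to a vector with entries at most $n^{a/3}$.

In each coordinate, Taylor's formula gives
$$|D_\delta f(z)-\partial_vf(z)|\le C\ln n\,\Big(|D_\delta z-\partial_vz|+\min\big(|D_\delta z|,\ \delta|D_\delta z|^2\big)\Big).$$
The minimum is a 2-Lipschitz function of $D_\delta z$, and it is $O(n^{-a/3})$ on entries of size $O(n^{a/3})$. So $f(z)$ is regular.

It follows that $\sqrt m\,h^l$ and $\sqrt m\,b^l$ are regular for $1\le l<L$. Their Lipschitz constants are polylogarithmic, so the product rule shows that $D_\delta\Phi-\partial_v\Phi$ has negligible Euclidean norm. Hoeffding's inequality for $U$ and a union bound over a net finish the proof. □

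*Proof of Theorem 2.* Put $\gamma_0=\sqrt{\xi'(0)}$ and $\gamma_i=\sqrt{\xi'(q_i)-\xi'(q_{i-1})}$ for $i\ge1$.

*The algorithm on $H$.* First run the algorithm with $H$ in place of $G$, and let $g_i$ be the projected gradient at $x_i$. At step $i$, use an orthonormal basis extending $v_1,\dots,v_i$. Reveal the tensor entries that have at most one index larger than $i$. They determine $g_i$ and hence $v_{i+1}$. By induction and rotation invariance, the other entries remain independent standard Gaussians.

For $z\perp v_1,\dots,v_i$ we thus have
$$H(x_i+z)=H(x_i)+g_i\cdot z+H_i(z),$$
where $H_i$ is conditionally centered Gaussian with covariance
$$\xi(q_i+z\cdot z')-\xi(q_i)-\xi'(q_i)\,z\cdot z'.$$
At $z=x_{i+1}-x_i$, the variable $H_i(z)$ has bounded variance. The next projection removes $g_i$, so $g_{i+1}$ is an isotropic Gaussian vector in dimension $n-i-1$ with coordinate variance $\gamma_{i+1}^2$. Hence, in probability,
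$$\frac{|g_i|}{\sqrt n}\to\gamma_i,\qquad \frac{H(x_K)}{\sqrt n}\to\sum_{i<K}\gamma_i\sqrt{q_{i+1}-q_i}. \tag{11}$$

*Choice of the parameters.* Let $\nu=q_*/\xi'(q_*)$. The map $q\mapsto\nu\xi'(q)$ is increasing, strictly convex, and tangent to the identity at $q_*$. So the iterates $q_{i+1}=\nu\xi'(q_i)$ increase to $q_*$. They satisfy $q_{i+1}-q_i=\nu\gamma_i^2$, and the first $I$ terms of the sum in (11) add up to $q_I/\sqrt\nu$. This tends to $\sqrt{q_*\xi'(q_*)}$ as $I\to\infty$.

Take $I$ large, and continue in small equal steps to a value $q_K$ close to one. The remaining terms approximate the integral in (4). By Lemma 1, normalizing $x_K$ costs an arbitrarily small multiple of $\sqrt n$. We can thus fix the parameters so that w.h.p.
$$H(x_K/|x_K|)\ge(\mathrm{ALG}_L-\varepsilon/3)\sqrt n .$$

*Transfer to the network.* Any orthonormal frame $(v_1,\dots,v_i)$ determines points $x_0,\dots,x_i$ as in step 2. Define its *deficit* for a field $f$ by
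$$\mathrm{def}^f_i=\max\Big(0,\ \max_{j<i}\big(\gamma_j-\partial_{v_{j+1}}f(x_j)/\sqrt n\big)\Big).$$

A frame with small deficit for $H$ is close to the frame that the algorithm produces on $H$. Indeed, suppose that their first $j$ vectors are close. By Lemma 1, so are their projected gradients after division by $\sqrt n$. These have norm close to $\gamma_j>0$, so a small deficit forces the next vectors to be close too.

Consequently, for every $\eta>0$ there is $\eta'>0$ such that w.h.p. the following holds for all $i$-frames with $\mathrm{def}^H_i\le2\eta'$:

- if $i<K$, the frame has an extension with $\mathrm{def}^H_{i+1}\le\eta$;
- if $i=K$, then $H(x_K/|x_K|)\ge(\mathrm{ALG}_L-\varepsilon/2)\sqrt n$.

For $i<K$, this implies that
$$\min_{v_1,\dots,v_i}\max\Big(\mathrm{def}^f_i-\eta',\ \ 2\eta-\min_{v_{i+1}}\mathrm{def}^f_{i+1}\Big) \tag{12}$$
is at least $\min(\eta,\eta')$ for $f=H$. Replace the derivatives by $D_\delta$ with $\delta=n^{-c/5}$. By Lemmas 1 and 5, this changes (12) by $o(1)$ for both $H$ and $G$. Lemma 4(b) then shows that w.h.p. (12) is positive for $f=G$.

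So every frame with $\mathrm{def}^G_i\le\eta'$ has an extension with $\mathrm{def}^G_{i+1}<2\eta$. The algorithm chooses an extension of minimum deficit. By induction on $i$, its deficits tend to zero in probability.

Finally, repeat the argument for $i=K$, replacing the second entry of (12) by $f(x_K/|x_K|)/\sqrt n-\mathrm{ALG}_L+\varepsilon$ and using $F$ on the sphere. This gives $F(\hat x)\ge(\mathrm{ALG}_L-\varepsilon)\sqrt n$ w.h.p. Since $E\ge\sigma\sqrt r\,F$, the theorem follows. □

## 6 Doing Better Is as Hard as Spin-Glass Optimization

We show that a given spin glass can be written into the low-order digits of a Gaussian network. The distribution of the network is asymptotically unchanged, so the reduction applies to algorithms that inspect all the weights.

**Theorem 3.** *Let $r=1$ and $P=0$. For every $\varepsilon>0$ and all sufficiently large $k$, there is $\alpha_0$ with the following property. Suppose that $m,\tau,\Delta$ are computable in polynomial time and satisfy (A) with $\alpha\ge\alpha_0$. Then a randomized polynomial-time algorithm maps $\Gamma_0,\dots,\Gamma_k$ to weights $V$ such that:*

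- *the law of $V$ is within $o(1)$ in total variation of the law in (A);*
- *w.h.p. $\max_S|F-H_{\le k}|\le\varepsilon\sqrt n$, where $s=1$.*

*Proof.* Sample $\widetilde V$ from its law, and sample $N=n^{3k}$ uniform points $z_i\in S$. With independent standard Gaussians $g_i$, consider
$$Y=(G(z_i)+g_i)_{i\le N},\qquad Y'=(H(z_i)+g_i)_{i\le N}.$$

For a Borel set $\mathcal B$, the function $\Psi(f)=\Pr[(f(z_i)+g_i)_i\in\mathcal B]$ has $K_j(\Psi)=O(N^j)$ for $j\le3$. By (10), we can choose $\alpha_0$ so that $c>10k$. Lemma 4(a) then shows that the laws of $Y$ and $Y'$, given the $z_i$ and a typical $\widetilde V$, are within $o(1)$ in total variation.

The algorithm computes $Y'$ from its input. For this it samples the Gaussian vector $(H_{>k}(z_i)+g_i)_i$ itself. It then draws $U$ from its conditional law given $Y=Y'$. On the cube of side $2\sqrt3$ centered at zero, this law has density proportional to
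$$\exp\Big(-\tfrac12\sum_i\big(Y'_i-\langle U,\Phi(z_i)\rangle\big)^2\Big).$$
The logarithm of this density is concave and w.h.p. has a polynomial Lipschitz constant. Such a density on a cube can be sampled within total variation $1/n$ in polynomial time [14]. The algorithm outputs $V=\widetilde V+\sigma U$.

The joint law of $(\widetilde V,(z_i),U,Y')$ is now within $o(1)$ of the law of $(\widetilde V,(z_i),U,Y)$ with independent uniform $U$. By Lemma 3(a), this proves the first claim.

For the second claim, we show that one linear formula recovers both fields from the observations. Let $p_1,\dots,p_d$ be an orthonormal basis of the polynomials of degree at most $k$ on $S$, and let $\Pi$ project onto their span. Then $d\le(n+1)^k$, and $\sum_jp_j(x)^2=d$ by rotation invariance. Put
$$\mathcal R[Y](x)=\frac1N\sum_{i=1}^N\sum_{j=1}^dp_j(x)p_j(z_i)Y_i .$$

Each coefficient of $\mathcal R[Y']-\Pi H$ has second moment at most $(L+1)/N$. So the maximum of this polynomial in absolute value is $O(d/\sqrt N)=o(1)$ in expectation. The same holds for the noise part $\mathcal R[g]$.

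Next, $H-\Pi H=(I-\Pi)H_{>k}$. This field is independent of $\Pi H_{>k}$, because the covariance is rotation invariant. By Jensen's inequality and Lemma 1,
$$\mathbb E\max_S|H-\Pi H|\le\mathbb E\max_S|H_{>k}|\le Ck^{-1/5}\sqrt n .$$
For large $k$, Gaussian concentration now shows that w.h.p. both $\max_S|H-\mathcal R[Y']|$ and $\max_S|H_{>k}|$ are at most $\varepsilon\sqrt n/4$.

The coefficients of $Y\mapsto\mathcal R[Y](x)$ have $\ell_1$ norm at most $d$, and $d+1\le n^{c/4}$. Lemma 4(b), applied conditionally on the $z_i$, gives $\max_S|F-\mathcal R[Y]|\le\varepsilon\sqrt n/2$ w.h.p. By the closeness of the joint laws, the same bound holds for the constructed network with $Y'$ in place of $Y$. The triangle inequality finishes the proof. □

It is conjectured that polynomial-time algorithms cannot exceed the threshold (4) in spherical spin glasses. This has been proved for Lipschitz algorithms [10]. We need only the following case.

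**Conjecture (SG).** For all large $k$ and every $\varepsilon>0$, a polynomial-time algorithm given $\Gamma_0,\dots,\Gamma_k$ has probability $o(1)$ of finding $x\in S$ with $H_{\le k}(x)\ge(\mathrm{ALG}_{L,k}+\varepsilon)\sqrt n$. Here $\mathrm{ALG}_{L,k}$ is (4) for the truncation of $\xi$ to degree $k$.

**Corollary 2.** *Assume (SG), and let $r=1$ and $P=0$. For every $\varepsilon>0$ there is $\alpha_0$ such that the following holds for parameters as in Theorem 3. Any polynomial-time algorithm given $V$ has probability $o(1)$ of finding $x\in B_1$ with*
$$E(x)\ge(\mathrm{ALG}_L+\varepsilon)\,\Delta\sqrt{n/12}.$$

*Proof.* The zeros of the truncations of (2) converge to $q_*$, so $\mathrm{ALG}_{L,k}\to\mathrm{ALG}_L$. Choose $k$ large. Multiply the given spin glass by a random sign, apply Theorem 3 with $\varepsilon/3$, run the algorithm, and normalize its output to lie on $S$.

When the algorithm succeeds, we have $|H_{\le k}(x)|\ge(\mathrm{ALG}_{L,k}+\varepsilon/3)\sqrt n$, except on an event of probability $o(1)$. The random sign is independent of the signed instance, so $H_{\le k}(x)$ is positive in half of these cases. A success probability that does not tend to zero would contradict (SG). □

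## 7 The Effect of Depth

It remains to compare the two constants. All implicit constants in this section are absolute.

**Theorem 4.** *For two layers, $\mathrm{OPT}_2=\mathrm{ALG}_2$. As $L\to\infty$,*
$$\mathrm{OPT}_L=(1+o(1))\sqrt{\tfrac32L\ln L},\qquad \mathrm{ALG}_L=\Theta(\sqrt L).$$

*Proof. Two layers.* Here $\xi(q)=q\kappa'(q)+\kappa(q)$. With $w=1-q^2$,
$$\xi''(q)=\frac{3-2q^2}{\pi(1-q^2)^{3/2}},\qquad \xi''(q)^{-1/2}=\sqrt\pi\,\Big(\sqrt w\cdot\frac w{1+2w}\Big)^{1/2}.$$
The last expression is a geometric mean of concave increasing functions of $w$. It is therefore concave and decreasing in $q\in[0,1)$. So $\varphi(q)=\xi''(\max(q,q_*))^{-1/2}$ is admissible in (3), and substituting it gives exactly (4). Hence $\mathrm{OPT}_2\le\mathrm{ALG}_2$. The reverse inequality follows from Theorems 1 and 2.

*The kernel at large depth.* We need a quantitative form of the known degeneration of the tangent kernel [12]. Let $0<\theta\le\pi/2$, write $t_l(\cos\theta)=\cos\theta_l$, and put $z_l=3\pi/\theta_l\ge6$. The expansion $\kappa(\cos\theta)=\cos\theta+\theta^3/(3\pi)+O(\theta^5)$ gives
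$$z_{l+1}=z_l+1+O(1/z_l).$$
These increments are positive, and hence bounded below by compactness. It follows that $z_l=z_0+l+O(\ln(l+2))$.

Let $\xi_l$ be the kernel of depth $l$ at $\cos\theta$. By (1),
$$\xi_{l+1}=(1-3/z_{l-1})\,\xi_l+\cos\theta_l .$$
The differences $\epsilon_l=\xi_l-z_{l-1}/4$ thus satisfy
$$\epsilon_{l+1}=(1-3/z_{l-1})\,\epsilon_l+O(1/z_{l-1}).$$
By induction, $|\epsilon_l|\le\max(|\epsilon_1|,C)$. Therefore
$$\xi(\cos\theta)=L/4+O(1/\theta+\ln L). \tag{13}$$
In particular, $a_0=L/4+O(\ln L)$.

*The constant $\mathrm{OPT}_L$.* We use $\mathrm{OPT}_L=\lim_n\mathbb E\max_SH/\sqrt n$. For the upper bound, take a net of angular mesh $\theta=1/(L\ln L)$ with at most $(C/\theta)^n$ points. The nonconstant part of $H$ has variance $L-a_0=(\frac34+o(1))L$. Its expected maximum on the net is at most
$$\sqrt{2(L-a_0)\,n\ln(C/\theta)}=(1+o(1))\sqrt{\tfrac32nL\ln L}.$$
By (5) and Dudley's inequality, passing from the net to $S$ adds
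$$O\big(L\sqrt{n\theta\ln(1/\theta)}\big)=O(\sqrt{nL}).$$

For the lower bound, take $\theta=(\ln L)/L$. A volume argument gives at least $(C\theta)^{-(n-1)}$ points of $S$ with pairwise $|x\cdot x'|\le\cos\theta$. By (13), the covariances of $H$ between these points are at most $(\frac14+o(1))L$. The Sudakov–Fernique inequality compares them with independent Gaussians of variance $(\frac34-o(1))L$, which gives the matching bound.

*The constant $\mathrm{ALG}_L$.* Let $\mu_j$ be the sum of the $a_p$ over $2^j\le p<2^{j+1}$. By (13) at $\theta=2^{-j/2}$ and by (5),
$$\mu_j\le C\min\big(2^{j/2}+\ln L,\ L^22^{-j/2}\big),\qquad\text{so}\qquad\sum_j\sqrt{\mu_j}=O(\sqrt L).$$
For $j\ge1$, block $j$ contributes at most $4^{j+1}\mu_jq^{2^j-2}$ to $\xi''(q)$. Hence
$$\int_0^1\sqrt{\xi''}\le4\sum_j\sqrt{\mu_j}=O(\sqrt L).$$
Since (2) vanishes at $q_*$, we also have $\xi'(q_*)\le2a_1+2a_2\le2L$. This proves $\mathrm{ALG}_L=O(\sqrt L)$.

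Conversely, the first term of (4) equals $q_*\sqrt{\xi''(q_*)}$, which is at least $\int_0^{q_*}\sqrt{\xi''}$. By Minkowski's inequality,
$$\mathrm{ALG}_L\ge\int_0^1\sqrt{\xi''}\ge\Big(\sum_{p\ge2}\frac{4(p-1)}p\,a_p\Big)^{1/2}\ge\sqrt{2(L-a_0-a_1)}.$$
This is $\Omega(\sqrt L)$, because $a_1=\mu_0=O(\ln L)$. □

For two layers, numerical evaluation of (2) and (4) gives a value of about $0.80$ for $q_*$ and about $2.25$ for $\mathrm{OPT}_2$. Under (A), the maximum error on the unit ball is thus about $0.65\,\Delta\sqrt{rn}$. The algorithm of Section 5 finds an input within any fixed relative accuracy of it in linear time.

## 8 Conclusion

For wide ReLU networks near Gaussian initialization, we have determined the maximum weight-rounding error to leading order. We have also identified how much of it can be exhibited efficiently. For two layers, asymptotically all of it can be found in linear time. For large depth our algorithm finds a fraction $\Theta(1/\sqrt{\ln L})$. This is optimal at sufficiently large polynomial widths if Conjecture (SG) holds. No other result in the paper uses the conjecture.

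The results are asymptotic and rely on Assumption (A). They do not cover width proportional to the input dimension, constant bitwidth, or training that changes a layer by a constant fraction of its norm. In the last case the tangent kernel need not be rotation invariant, so a formula for the maximum would have to involve the learned features. It is also open at which depth $\mathrm{ALG}_L$ first falls below $\mathrm{OPT}_L$.
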